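# Breaking the Quadratic Barrier: Near-Linear Query Complexity for Linear Optimization from Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise comparisons are often the only access one has to an objective. Suppose that an unknown linear function is to be maximized over a known set $\mathcal A\subseteq\{0,1\}^d$, and that only members of $\mathcal A$ may be compared. The best bounds we know are $\tilde O(d^2)$ comparisons and, for integer weights bounded by $B$, $O(dB\log(dB))$ comparisons (Cohen-Addad et al., 2025). Neither is subquadratic once $B\ge d$, although $d$ value queries suffice.

We give a deterministic algorithm, `ARE` (Anchored Re-ranking with Ellipsoids), that finds the exact optimum with $O(d\log^2 d\,\log(dB))$ comparisons. For polynomially bounded weights, this determines the query complexity up to logarithmic factors. On an arbitrary compact action set in $\mathbb R^d$, the algorithm finds an $\varepsilon$-optimal action with $\tilde O(d)$ comparisons. We then let the answer at round $t$ have its own noise level $\sigma_t\ge0$ and an unknown link function. In this setting we obtain simple regret $\tilde O\big(d/\sqrt{S_{\tilde O(d)}}\big)$, where $S_k$ is the sum of the precisions $\sigma_t^{-2}$ with the $k$ largest removed. This is the rate that Zhao et al. (2026) proved for numerical rewards, and we give a nearly matching lower bound for comparisons.

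## 1 Introduction

In many optimization problems the feasible solutions are known but the objective is not. A user can say which of two routes, schedules or responses she prefers, yet cannot give either a score. The basic model has a fixed action set $\mathcal A\subset\mathbb R^d$ and an unknown parameter $\theta^*$. A query names two actions and reveals which has the larger value $\langle\theta^*,a\rangle$. If $\mathcal A$ is a ball, the direction of $\theta^*$ can be found by bisection. If $\mathcal A$ is a family of paths, cuts or matchings, the queries that bisection needs may not exist.

Cohen-Addad et al. (2025) studied this problem for arbitrary $\mathcal A\subseteq\{0,1\}^d$. Using the inference dimension of Kane et al. (2017, 2019), they showed that $\tilde O(d^2)$ comparisons suffice. That method spends $\tilde O(d)$ comparisons to discard a constant fraction of the actions, and there may be $2^{\Omega(d)}$ actions. For integer weights in $[-B,B]$ they gave a second algorithm with $O(dB\log(dB))$ comparisons. The elementary lower bound is $\Omega(d)$, so a factor of about $d$ is left open already at $B=d$.

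A recent result on heteroscedastic bandits suggests what the answer should be. Zhao et al. (2026) consider numerical rewards whose noise level $\sigma_t$ changes from round to round. Since the action set is fixed, their learner can always measure an action whose elliptical width is still large. The elliptical potential, with each round's precision capped, then gives simple regret
$$
\tilde O\Big(d\big/\sqrt{S_{\tilde O(d)}}\Big),\qquad S_k:=\sum_{i>k}\frac1{[\sigma^{(i)}]^2},\tag{1}
$$
where $\sigma^{(1)}\le\dots\le\sigma^{(T)}$ are the sorted noise levels. In the extreme case of no noise, (1) says that $\tilde O(d)$ rounds are enough. For comparisons, this extreme case is the open problem above. We therefore ask:

<p align="center"><i>Are Õ(d) exact comparisons enough on every fixed action set, and does the whole rate (1) survive when rewards are replaced by comparisons?</i></p>

We answer both parts affirmatively. Our contributions are the following.

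- **Near-linear complexity for combinatorial families.** For every $\mathcal A\subseteq\{0,1\}^d$ and integer weights in $[-B,B]$, `ARE` finds an optimal action with $O(d\log^2d\,\log(dB))$ comparisons. The dependence on $B$ drops from linear to logarithmic.
- **Arbitrary action sets.** For every compact subset of the unit ball, $\tilde O(d)$ comparisons give an $\varepsilon$-optimal action. The bound does not involve $|\mathcal A|$.
- **Heteroscedastic comparisons.** A variance-adaptive version, `VARE`, attains (1) for every noise sequence without knowing the link function. It needs no lower bound on the noise levels.
- **Lower bound.** For every noise sequence, some instance forces simple regret $\Omega(\min\{1,d/\sqrt{S_{\lfloor d/50\rfloor}}\})$.

These are query bounds, and the running time is proportional to $|\mathcal A|$. Table 1 compares them with earlier results.

**Notations.** For a positive semidefinite matrix $V$, let $\|x\|_V=\sqrt{x^\top Vx}$ and $\|u\|_{V^{-1}}=\sup\{\langle x,u\rangle:\|x\|_V\le1\}$. The latter equals $\sqrt{u^\top V^+u}$ if $u$ is in the range of $V$, and $+\infty$ otherwise. It does not increase when $V$ grows. We set $1/0=\infty$, and $S_k=0$ for $k\ge T$. Logarithms are natural unless marked, and $\tilde O$ hides polylogarithmic factors in $d$, $T$, $1/\varepsilon$ and $1/\delta$.

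**Table 1.** The upper block counts exact comparisons needed to find an optimum over $\mathcal A\subseteq\{0,1\}^d$. The lower block gives simple regret, with cumulative bounds divided by $T$. Here $\kappa$ is the smallest slope of the link function.

| Algorithm | Setting | Guarantee |
|---|---|---|
| Inference dimension (Kane et al., 2019; Cohen-Addad et al., 2025) | real weights | $\tilde O(d^2)$ |
| Subspace learning (Cohen-Addad et al., 2025) | integer weights | $O(dB\log(dB))$ |
| **ARE (this paper)** | integer weights | $O(d\log^2d\,\log(dB))$ |
| | | |
| VAEE (Zhao et al., 2026) | numerical rewards | $\tilde O(d/\sqrt{S_{\tilde O(d)}})$ |
| Bengs et al. (2022); Di et al. (2024) | comparisons, known link | $\tilde O(d/(\kappa\sqrt T))$ |
| **VARE (this paper)** | comparisons, unknown links | $\tilde O(d/\sqrt{S_{\tilde O(d)}})$ |

## 2 Related Work

**Comparison Oracles and Inference Dimension.** Kane et al. (2017, 2019) showed that sorting a small sample determines the signs of many other linear forms. Their proofs use the consecutive differences of a sorted list, and so does ours. Hopkins et al. (2020) extended that approach to noisy classification. The subspace learning algorithm of Cohen-Addad et al. (2025) is the closest to ours. It keeps a sorted representative of each objective value and records the span of the observed ties. We replace the span by an ellipsoid, so that one representative can serve many different values. Comparison-based optimization over convex domains (Jamieson et al., 2012; Karabag et al., 2021) relies on queries that a general action set does not provide.

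**Linear Bandits with Heteroscedastic Noise.** Variance-weighted methods were developed by Kirschner and Krause (2018) and Zhou et al. (2021), and the bounds of the latter depend on the total variance. Zhao et al. (2026) obtained (1) for fixed action sets. We take our plan from them: query only actions of large width, count these queries with the elliptical potential, and cap the precision credited to a round. The potential argument appears in Abbasi-Yadkori et al. (2011) and, in counting form, in Russo and Van Roy (2013). Its version for integer vectors follows Woodruff and Yasuda (2022).

**Dueling Bandits.** Bengs et al. (2022) and Di et al. (2024) estimate $\theta^*$ under a known link and allow the action set to change. Their bounds involve $1/\kappa$, which is exponential in $1/\sigma$ for the Bradley–Terry model. Chen et al. (2025) make the dependence on the reward scale polynomial for that model. Our bound improves as $\sigma\to0$ and needs no model for the link. Repeating a noisy comparison until it is reliable is a classical device (Feige et al., 1994; Jamieson et al., 2012).

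## 3 Preliminaries

The action set $\mathcal A\subset\mathbb R^d$ is known, compact and has at least two elements. Except in Theorem 4.3, we assume $\|\theta^*\|_2\le1$ and $\|a\|_2\le1$ for all $a\in\mathcal A$. The gap of an action is
$$
\Delta(a)=\max_{b\in\mathcal A}\langle\theta^*,b\rangle-\langle\theta^*,a\rangle .
$$
Round $t$ proceeds as follows.

1. The learner selects $a_t,b_t\in\mathcal A$. We write $z_t=\langle\theta^*,a_t-b_t\rangle$.
2. The environment selects a noise level $\sigma_t\ge0$, which may depend on the history and on the pair.
3. The learner observes $\sigma_t$ and a vote $y_t\in\{-1,+1\}$, where $+1$ favors $a_t$.

The simple regret after $T$ rounds is the gap $\Delta(\hat a_T)$ of the recommended action. Let $\mathcal G_t$ contain everything determined before $y_t$ is drawn.

**Assumption 3.1.** Whenever $z_t\ne0$,
$$
\operatorname{sign}(z_t)\,\mathbb E[y_t\mid\mathcal G_t]\ \ge\ \tfrac14\min\{1,|z_t|/\sigma_t\}.
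$$

**Remark 3.2.** The assumption holds for $y_t=\operatorname{sign}(z_t+\sigma_t\xi_t)$ when $\xi_t$ is standard Gaussian (the Thurstone model) or standard logistic (the Bradley–Terry model). It also allows a different unknown link in every round. It remains true if $\sigma_t$ is replaced by an upper bound.

Both of our algorithms use the following primitive, in the spirit of Luce (1956).

**Definition 3.3.** A comparison of $a$ and $b$ returns $a$, $b$ or "tie". The answer is *$r$-valid* if a returned action has value at least that of the other, and "tie" is returned only when $|\langle\theta^*,a-b\rangle|\le r$. An *exact* comparison is one that is always $0$-valid.

## 4 Linear Optimization with Exact Comparisons

In this section we present `ARE`. It maintains a *ranking*, by which we mean an ordered partition $(\mathcal A_1,\dots,\mathcal A_m)$ of $\mathcal A$ into nonempty tiers.

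**Definition 4.1.** A ranking is *$g$-accurate* if
$$
\Delta(a')\le2\Delta(a)+g\qquad\text{whenever }a'\in\mathcal A_i,\ a\in\mathcal A_j,\ i\le j.\tag{2}
$$

Taking $a$ optimal in (2) shows that every action in the first tier has gap at most $g$. `ARE` starts from the one-tier ranking $(\mathcal A)$, applies Algorithm 1 repeatedly, and recommends any action of the first tier. Each pass halves $g$.

**Ellipsoids from Order.** A pass keeps a sorted list of actions, called anchors. The value differences of consecutive anchors are nonnegative, and they add up to the value range of the list. Hence $\theta^*$ is short in the norm of the Gram matrix of these differences, although no value is ever observed.

**Active Exploration.** An action that is close to an anchor in the dual norm takes over that anchor's position at no cost. Only actions far from every anchor are compared.

---

**Algorithm 1** One pass of `ARE`

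**Input:** a ranking $(\mathcal A_1,\dots,\mathcal A_m)$ and a regularizer $\lambda\ge0$.

1. Let the anchor list $\mathcal L$ and the multiset of ties $\mathcal T$ be empty.
2. For $j=1,\dots,m$, set $\mathcal U\gets\mathcal A_j$ and repeat (a)–(c) while $\mathcal U\ne\varnothing$.
   - (a) Writing $\mathcal L=(c_1,\dots,c_n)$, set
   $$V\gets\lambda I+\sum_{i<n}(c_i-c_{i+1})(c_i-c_{i+1})^\top+\sum_{u\in\mathcal T}uu^\top.$$
   - (b) Remove from $\mathcal U$ every $a$ for which some anchor $c$ satisfies $\|a-c\|_{V^{-1}}\le1/10$, and set $p(a)\gets c$.
   - (c) If $\mathcal U\ne\varnothing$, remove any one $a$ from $\mathcal U$ and locate it in $\mathcal L$ by binary search, with better actions to the left. If a comparison with an anchor $c$ is a tie, end the search, set $p(a)\gets c$ and add $a-c$ to $\mathcal T$. Otherwise insert $a$ at the position found and set $p(a)\gets a$.
3. With the final list $(c_1,\dots,c_n)$, output the ranking $(p^{-1}(c_1),\dots,p^{-1}(c_n))$.

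---

### 4.1 Case Study on Why Elimination Fails

With numerical rewards, one estimates all gaps to accuracy $g$, discards the actions whose gap is much larger, and continues with the rest. Exact comparisons cannot supply such estimates.

**Setup.** Let $\mathcal A=\{e_1,\dots,e_d\}$. For $j\in\{1,\dots,d\}$ and a tiny $\tau>0$, define
$$\theta^{(j)}_i=\frac{\mathbb 1\{i\le j\}}{2\sqrt d}-\tau i.$$

**Elimination.** All of these parameters induce the same order on $\mathcal A$, so exact comparisons never distinguish them. Yet for $\tau d<g<1/(2\sqrt d)$, the actions of gap at most $g$ under $\theta^{(j)}$ are exactly $e_1,\dots,e_j$. The learner knows that the near-optimal actions form a prefix of the sorted list, but not which prefix. If each $e_i$ stood for a cluster of unexamined actions, this list would not tell it which clusters to discard.

**Re-ranking.** Algorithm 1 never selects a prefix. It scans the tiers in order and judges each action with the ellipsoid built so far. By (2), the error made on $a$ is a small multiple of $\Delta(a)+g$. Good actions are thus located precisely and bad ones coarsely, without the learner knowing which are which. One potential argument pays for all prefixes together.

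### 4.2 Theoretical Results for ARE

Number the passes $\ell=0,1,\dots$, and let $g_\ell=2^{1-\ell}$. For $\varepsilon\in(0,1]$, write $L_\varepsilon=\log(4/\varepsilon)$.

**Theorem 4.2 (General action sets).** Run `ARE` with exact comparisons and $\lambda=g_\ell^2$ in pass $\ell$. After $\lceil\log_2(2/\varepsilon)\rceil$ passes, its recommendation has gap at most $\varepsilon$. The number of comparisons is
$$O\big(d\,L_\varepsilon^2\log(2dL_\varepsilon)\big).$$

**Theorem 4.3 (Combinatorial families).** Let $d\ge2$, $\mathcal A\subseteq\{0,1\}^d$ and $\theta^*\in\mathbb R^d$. Run `ARE` with exact comparisons and $\lambda=0$. Each pass uses $O(d\log^2d)$ comparisons, and after $P$ passes the recommendation has gap at most $2^{-P}\max_a\Delta(a)$. In particular, if $\theta^*\in\{-B,\dots,B\}^d$ with $B\ge1$, an optimal action is found with
$$O\big(d\log^2d\,\log(dB)\big)$$
comparisons.

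**Remark 4.4.** At least $(d-1)/2$ comparisons are needed even for $B=1$. Take $\mathcal A=\{e_1,\dots,e_d\}$ and $\theta^*\in\mathcal A$. An adversary can answer "tie" as long as some action is untouched, and the optimum is undetermined while two are untouched. So the worst-case complexity is $\tilde\Theta(d)$ whenever $\log B$ is polylogarithmic in $d$.

### 4.3 Comparison with Earlier Algorithms

For $d\le B\le\operatorname{poly}(d)$, Theorem 4.3 replaces $\tilde O(d^2)$ by $O(d\log^3d)$. It stays subquadratic up to $B=2^{d^{1-\gamma}}$ for any fixed $\gamma>0$. Subspace learning has the smaller bound when $B=o(\log^2d)$, and it sorts all of $\mathcal A$, which we do not attempt. For the exact optimum under unrestricted real weights, we do not improve on $\tilde O(d^2)$.

## 5 Linear Optimization with Heteroscedastic Comparisons

We now turn to noisy votes. The ellipsoid adds up the errors of the ties in $\ell_2$ rather than $\ell_1$. A pass at accuracy $g$ therefore tolerates ties of size about $g/\sqrt d$, which yields the right power of $d$.

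### 5.1 Variance-Adaptive Duels

Define
$$D(g)=404\,d\log(29/g),\qquad r_\ell=g_\ell/\sqrt{D(g_\ell)}.$$
`VARE` runs `ARE` with $\lambda=g_\ell^2$ in pass $\ell$, answering each comparison by Algorithm 2. The $j$-th comparison of the whole run uses $H_j=256\log(4j^2/\delta)$, and uses $r=r_\ell$ if it occurs in pass $\ell$. At any time, `VARE` recommends an action from the first tier of its latest complete ranking.

---

**Algorithm 2** Duel

**Input:** actions $a,b$, a tolerance $r>0$ and a budget $H\ge1$.

1. Set $Y\gets0$ and $Q\gets0$.
2. While $Q<H$, query $(a,b)$ and observe $(y_t,\sigma_t)$. With $w_t=\min\{1,r/\sigma_t\}$, update $Y\gets Y+w_ty_t$ and $Q\gets Q+w_t^2$.
3. Return $a$ if $Y>H/8$, return $b$ if $Y<-H/8$, and return "tie" otherwise.

---

**Capped Precision.** The stopping rule accumulates $\min\{1,r^2/\sigma_t^2\}$, the quantity that governs the analysis of Zhao et al. (2026). A round counts with its full precision unless it reaches the cap, and few rounds in any one duel can do so.

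### 5.2 Simple Regret Bound for VARE

**Theorem 5.1 (Simple regret of `VARE`).** Let Assumption 3.1 hold and $\delta\in(0,1)$. For a sufficiently large absolute constant $C$, put
$$\iota(\varepsilon)=\big\lceil C\,d\,L_\varepsilon^2\log^2(2dL_\varepsilon/\delta)\big\rceil.$$
With probability at least $1-\delta$, simultaneously for all $T\ge1$ and $\varepsilon\in(0,1]$,
$$
\Delta(\hat a_T)\le\max\Bigg\{\varepsilon,\ \sqrt{\frac{d\,\iota(\varepsilon)}{S_{\iota(\varepsilon)}}}\Bigg\},
$$
where $S_k$ is computed from the realized levels $\sigma_1,\dots,\sigma_T$.

**Remark 5.2.** The parameter $\varepsilon$ appears only in the analysis, and $\iota(\varepsilon)=\tilde O(d)$, so this is the rate (1). For constant noise $\sigma$ and $T\ge2\iota(\varepsilon)$, the bound is $\max\{\varepsilon,\tilde O(d\sigma/\sqrt T)\}$. If more than $\iota(\varepsilon)$ rounds are noiseless, the regret is at most $\varepsilon$. This holds whenever those rounds occur, and however noisy the others are.

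## 6 Lower Bound

We show that the rate cannot be substantially improved, even when the link and the entire noise sequence are known in advance.

**Theorem 6.1 (Sequence-dependent lower bound).** Let $\mathcal A$ be the unit sphere in $\mathbb R^d$, fix $\sigma_1,\dots,\sigma_T\ge0$, and let the votes follow the Thurstone or the Bradley–Terry model. For every algorithm there is a $\theta^*$ with $\|\theta^*\|_2\le1$ such that
$$
\mathbb E\,\Delta(\hat a_T)\ge\min\Bigg\{\frac1{16},\ \frac{d}{48\sqrt{S_{\lfloor d/50\rfloor}}}\Bigg\}.
$$

**Remark 6.2.** The two theorems remove numbers of rounds that differ by a polylogarithmic factor. They match in the following sense. Let $d\ge50$, $k=\lfloor d/50\rfloor$ and $q=\lceil\iota(\varepsilon)/k\rceil=\tilde O(1)$. If each noise level is repeated $q$ times, the sum left after removing $\iota(\varepsilon)$ rounds is at least $qS_k$. On that sequence `VARE` has regret at most $\max\{\varepsilon,d/\sqrt{S_k}\}$.

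## 7 Conclusion and Future Work

We showed that $\tilde O(d)$ comparisons suffice to optimize a linear function of bounded precision over any fixed action set. With heteroscedastic votes, comparisons attain the same trimmed harmonic-mean rate as numerical rewards.

Three questions remain. The first is whether $\tilde O(d)$ comparisons find the exact optimum over $\mathcal A\subseteq\{0,1\}^d$ for unrestricted real weights. The second is whether the factor $L_\varepsilon^2$ in Theorem 4.2 can be reduced to $L_\varepsilon$. The third is which implicitly described families admit a pass that runs in time polynomial in $d$.

## Appendix A. Proof of Theorems 4.2 and 4.3

We treat two cases together, each with its own value of $D$.

- **Case (i):** $\mathcal A$ lies in the unit ball, $\lambda=g^2$ with $0<g\le2$, and $D=D(g)$.
- **Case (ii):** $\mathcal A\subseteq\{0,1\}^d$, $\lambda=0$, and $D=404\,d\log(15d)$.

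In both cases $D\ge25$.

**Lemma A.1 (Elliptical potential count).** Let $u_1,\dots,u_k$ be differences of actions, and let $W_j=\lambda I+\sum_{i\le j}u_iu_i^\top$. If $\|u_j\|_{W_{j-1}^{-1}}>1/10$ for every $j$, then $k\le D$.

*Proof.* Assume $k\ge1$ and put $x=k/d$. We use $\log1.01\ge1/101$.

In case (i), $\det W_j=(1+\|u_j\|_{W_{j-1}^{-1}}^2)\det W_{j-1}$ and $\operatorname{tr}W_k\le dg^2+4k$. The AM–GM inequality gives $1.01^k\le(1+4x/g^2)^d$. Therefore
$$
\frac x{101}\le\log\Big(1+\frac{4x}{g^2}\Big)\le\frac x{202}+\log\Big(1+\frac{808}{g^2}\Big)\le\frac x{202}+2\log\frac{29}g,
$$
where the second inequality follows from $1+4x/g^2\le(1+x/202)(1+808/g^2)$, and the last from $g\le2$. Hence $x\le404\log(29/g)$.

In case (ii), let $\pi_j$ be the product of the nonzero eigenvalues of $W_j$, with $\pi_0=1$. Let $E$ be the range of $W_{j-1}$. If $u_j\in E$, the determinant identity on $E$ gives $\pi_j\ge1.01\,\pi_{j-1}$. Otherwise, let $v$ be the projection of $u_j$ onto $E$ and let $h_j=\|u_j-v\|_2>0$. Taking a Schur complement,
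$$
\pi_j=\det\begin{pmatrix}W_{j-1}|_E+vv^\top&h_jv\\h_jv^\top&h_j^2\end{pmatrix}=h_j^2\,\pi_{j-1}.
$$
There are at most $d$ steps of this second kind. By Gram–Schmidt, the product of their factors $h_j^2$ is the Gram determinant of the corresponding vectors $u_j$. These vectors are integral and linearly independent, so the product is at least $1$. Every eigenvalue of $W_k$ is at most $kd$, and thus
$$1.01^{k-d}\le\pi_k\le(kd)^d.$$
This gives $x\le1+101\log(xd^2)$. Since $\log x\le x/202+\log202-1$, we obtain $x\le202\log(202d^2)\le404\log(15d)$. ∎

The matrix $V$ in Algorithm 1 is not monotone, because an insertion destroys one consecutive difference. The next lemma applies the potential only to differences that are never destroyed.

**Lemma A.2 (Cost of a pass).** Whatever the answers to its comparisons, Algorithm 1 always has $|\mathcal T|\le D$ and $|\mathcal L|\le2D+1$. It terminates after at most
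$$N(D):=(3D+1)\lceil\log_2(2D+2)\rceil$$
comparisons.

*Proof.* An action $a$ selected in step (c) has survived step (b). At that moment,
$$
\|a-c\|_{V^{-1}}>1/10\qquad\text{for every }c\in\mathcal L.\tag{3}
$$

Let $u_1,u_2,\dots$ be the elements of $\mathcal T$ in order of creation. When $u_j$ is created, $V\succeq\lambda I+\sum_{i<j}u_iu_i^\top$. By (3), Lemma A.1 applies, so $|\mathcal T|\le D$.

Next, fix any moment and let $(c_1,\dots,c_n)$ be the list at that moment. Form the $k=\lfloor n/2\rfloor$ disjoint pairs $(c_1,c_2),(c_3,c_4),\dots$. Number the pairs by the time at which their later member was inserted, and let $u_j$ be the difference of pair $j$.

Consider the moment at which the later member of pair $j$ was selected. Its partner was already in the list, so $\|u_j\|_{V^{-1}}>1/10$ by (3). Both members of each pair $i<j$ were also in the list. They were adjacent, since anchors are never moved or deleted and an anchor between them would still be there. Consequently $V\succeq\lambda I+\sum_{i<j}u_iu_i^\top$ at that moment. Lemma A.1 gives $k\le D$, and so $n\le2D+1$.

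Each binary search adds one element to $\mathcal T$ or to $\mathcal L$, so there are at most $3D+1$ searches. Each uses at most $\lceil\log_2(2D+2)\rceil$ comparisons. Finally, every iteration of the inner loop either performs a search or finishes a tier, so the pass terminates. ∎

**Lemma A.3 (A pass halves the error).** Suppose that the input ranking is $g$-accurate, that $\lambda\|\theta^*\|_2^2\le g^2$, and that all answers are $r$-valid with $r\le g/\sqrt D$. Then the output ranking is $(g/2)$-accurate.

*Proof.* When an action is inserted, it has lost to its left neighbor and beaten its right neighbor, if these exist. By validity, the list always satisfies $\Delta(c_1)\le\dots\le\Delta(c_n)$. We claim that
$$
|\Delta(p(a))-\Delta(a)|\le\tfrac15\big(\Delta(a)+g\big)\qquad\text{for all }a\in\mathcal A.\tag{4}
$$

This is trivial if $a$ is an anchor. If $p(a)$ was set by a tie, the left side is at most $r\le g/5$. Otherwise $p(a)$ was set in step (b). All anchors present at that moment belong to the tier of $a$ or to earlier tiers. By (2), their gaps lie in $[0,2\Delta(a)+g]$. The numbers $\langle\theta^*,c_i-c_{i+1}\rangle$ are nonnegative, so
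$$
\sum_{i<n}\langle\theta^*,c_i-c_{i+1}\rangle^2\le\big(\Delta(c_n)-\Delta(c_1)\big)^2\le\big(2\Delta(a)+g\big)^2.
$$
By Lemma A.2, the ties contribute $\sum_{u\in\mathcal T}\langle\theta^*,u\rangle^2\le Dr^2\le g^2$. Adding the regularizer,
$$
\|\theta^*\|_V^2\le2g^2+\big(2\Delta(a)+g\big)^2\le4\big(\Delta(a)+g\big)^2.
$$
Since $\|a-p(a)\|_{V^{-1}}\le1/10$, the Cauchy–Schwarz inequality proves (4).

Now suppose that the output tier of $a'$ is no later than that of $a$. The final list is sorted, so $\Delta(p(a'))\le\Delta(p(a))$. Applying (4) to both actions gives
$$
\tfrac45\Delta(a')-\tfrac15g\le\tfrac65\Delta(a)+\tfrac15g.
$$
Hence $\Delta(a')\le\frac32\Delta(a)+\frac g2$, which implies (2) with $g/2$. ∎

*Proof of Theorem 4.2.* All gaps are at most $2$, so the initial ranking is $g_0$-accurate. By Lemma A.3, the ranking after $P$ passes is $g_P$-accurate. For $P=\lceil\log_2(2/\varepsilon)\rceil$ we have $g_P\le\varepsilon<g_{P-1}$. By Lemma A.2, each of these $P=O(L_\varepsilon)$ passes uses at most $N(D(\varepsilon))=O(dL_\varepsilon\log(2dL_\varepsilon))$ comparisons. ∎

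*Proof of Theorem 4.3.* We are in case (ii), so a pass uses at most $N(D)=O(d\log^2d)$ comparisons. The initial ranking is $R$-accurate for $R=\max_a\Delta(a)$. Since $\lambda=r=0$, Lemma A.3 applies for every $g$. The ranking after $P$ passes is therefore $2^{-P}R$-accurate.

For integer weights, all gaps are integers and $R\le\|\theta^*\|_1\le dB$. With $P=\lfloor\log_2(dB)\rfloor+1$, the recommendation has gap less than $1$, and so it is optimal. ∎

## Appendix B. Proof of Theorem 5.1

**Lemma B.1.** Given the history before it starts, Algorithm 2 terminates with an answer that is not $r$-valid with probability at most $2e^{-H/256}$.

*Proof.* Let $m_t=\mathbb E[y_t\mid\mathcal G_t]$, and let $M=\sum_tw_t(y_t-m_t)$, summed over the rounds of the duel so far. The weight $w_t$ is $\mathcal G_t$-measurable. By Hoeffding's lemma, $\exp(\nu M-\nu^2Q/2)$ is a supermartingale for every real $\nu$.

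At all times $Q<H+1\le2H$. If $|M|\ge H/8$, then for one of $\nu=\pm1/16$ the exponent is at least $H/128-H/256=H/256$. By the maximal inequality for nonnegative supermartingales, this ever happens with probability at most $2e^{-H/256}$.

Suppose that the duel ends with $|M|<H/8$, and let $z=\langle\theta^*,a-b\rangle$. If $z=0$, every answer is valid. By symmetry, assume $z>0$. Then $m_t\ge0$, so $Y\ge M>-H/8$ and $b$ is not returned. If moreover $z>r$, Assumption 3.1 gives $m_t\ge w_t/4$. In that case $Y\ge Q/4+M>H/8$, and $a$ is returned. ∎

*Proof of Theorem 5.1.* By Lemma B.1, all completed duels are valid except with probability $\sum_j\delta/(2j^2)\le\delta$. We work on this event, and fix $T$ and $\varepsilon$.

Since $\mathcal A$ has two distinct points, every pass with sufficiently small $g_\ell$ makes a comparison. So there is a first pass $\ell$ that is not complete after $T$ rounds. By Lemma A.3, $\Delta(\hat a_T)\le g_\ell$. If $g_\ell\le\varepsilon$ we are done, so assume $g_\ell>\varepsilon$.

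Put $D=D(\varepsilon)$ and $N=N(D)$. By Lemma A.2, each of the passes $0,\dots,\ell$ has started at most $N$ duels. Their total number is at most $J=(\ell+1)N$, where $\ell+1\le\log_2(4/\varepsilon)$. In every duel, finished or not,
$$
\sum_tw_t^2\le\bar H:=1+256\log(4J^2/\delta)=O\big(\log(2dL_\varepsilon/\delta)\big).\tag{5}
$$

Call a round *capped* if $w_t=1$. By (5), the number of capped rounds is at most
$$
J\bar H=O\big(dL_\varepsilon^2\log^2(2dL_\varepsilon/\delta)\big),
$$
which is at most $\iota(\varepsilon)$ when $C$ is large enough. An uncapped round of pass $i$ satisfies $\sigma_t^{-2}=w_t^2/r_i^2\le w_t^2D/g_i^2$. Therefore
$$
S_{\iota(\varepsilon)}\le\sum_{t\le T\text{ uncapped}}\frac1{\sigma_t^2}\le\sum_{i=0}^{\ell}\frac{N\bar HD}{g_i^2}\le\frac{4N\bar HD}{3g_\ell^2}\le\frac{d\,\iota(\varepsilon)}{g_\ell^2}.
$$
The first inequality holds because removing the largest precisions leaves the smallest sum. The second follows from (5), and the third sums a geometric series. The last uses $N\bar HD=O(d^2L_\varepsilon^2\log^2(2dL_\varepsilon/\delta))$, with $C$ large enough. Rearranging gives $g_\ell\le\sqrt{d\,\iota(\varepsilon)/S_{\iota(\varepsilon)}}$. ∎

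## Appendix C. Proof of Theorem 6.1

We use two standard results. The way the second is applied follows Russo and Zou (2016).

**Lemma C.1 (Brascamp and Lieb, 1976).** Suppose that a probability density on $\mathbb R^d$ is the product of $\exp(-\|x\|_2^2/(2v))$ and a log-concave function. Then its covariance matrix is at most $vI$.

**Lemma C.2 (Donsker–Varadhan).** Let $X',Y'$ be independent, with the same marginal laws as $X,Y$. For every bounded measurable $F$,
$$\mathbb EF(X,Y)\le I(X;Y)+\log\mathbb Ee^{F(X',Y')},$$
where $I$ denotes mutual information.

*Proof of Theorem 6.1.* Let $k=\lfloor d/50\rfloor$. The claim is trivial if $S_k=\infty$. Otherwise put
$$\alpha=\min\Big\{\frac14,\ \frac d{12\sqrt{S_k}}\Big\},\qquad v=\frac{\alpha^2}d.$$
We bound the regret under a prior, so we may assume that the algorithm is deterministic.

**Step 1 (the prior).** Let $G\sim\mathcal N(0,vI)$, and let $\theta$ have the law of $G$ conditioned on $\|G\|_2\le1$. We have $\mathbb E\|G\|_2\ge\mathbb E\|G\|_1/\sqrt d=\alpha\sqrt{2/\pi}$. Hence
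$$
\mathbb E\|\theta\|_2\ge\mathbb E\big[\|G\|_2\mathbb 1\{\|G\|_2\le1\}\big]\ge\mathbb E\|G\|_2-\mathbb E\|G\|_2^2\ge\alpha\big(\sqrt{2/\pi}-\alpha\big)\ge\frac\alpha2.
$$
The prior has mean zero, and Lemma C.1 applies to each of its exponential tilts. The Hessian of its log-moment generating function is therefore at most $vI$, which gives
$$
\log\mathbb Ee^{\langle x,\theta\rangle}\le v\|x\|_2^2/2\qquad\text{for all }x\in\mathbb R^d.\tag{6}
$$

**Step 2 (information in one round).** In both models the likelihood of a vote is log-concave in $\theta$. This includes $\sigma_t=0$, where it is the indicator of a half-space or a constant. So Lemma C.1 applies to every posterior. Since $\|a_t-b_t\|_2\le2$, the variance of $z_t$ given the past is at most $4v$.

Let $I_t$ be the mutual information between $\theta$ and $y_t$ given the past. The vote is binary, so $I_t\le\log2$. For $\sigma_t>0$ there is a second bound in each model.

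- In the Thurstone model, $y_t$ is a function of $z_t+\sigma_t\xi_t$. The Gaussian channel bound gives $I_t\le\frac12\log(1+4v/\sigma_t^2)$.
- In the Bradley–Terry model, two Bernoulli laws with logits $x$ and $x'$ have divergence at most $(x-x')^2/8$. Using the posterior mean of $z_t/\sigma_t$ as the reference logit gives $I_t\le4v/(8\sigma_t^2)$.

In both models, $I_t\le\min\{\log2,\ 2v/\sigma_t^2\}$.

**Step 3 (total information).** Use the first bound for the $k$ most precise rounds and the second for the others. By the chain rule and data processing,
$$
I(\theta;\hat a_T)\le k\log2+2vS_k\le\frac{d\log2}{50}+\frac d{72}\le\frac d{32}.
$$

**Step 4 (from information to regret).** Apply Lemma C.2 to $F=\nu\langle\theta,\hat a_T\rangle$ with $\nu=d/(4\alpha)$. By (6),
$$
\mathbb E\langle\theta,\hat a_T\rangle\le\frac d{32\nu}+\frac{\nu v}2=\frac\alpha4.
$$
On the sphere, the optimal value is $\|\theta\|_2$. The expected regret under the prior is thus at least $\alpha/2-\alpha/4=\alpha/4$, and some $\theta^*$ in the unit ball has at least this regret. ∎
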